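\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bI{\mathbb{I}}
\def\Fb{\overline{F}}
\def\Gb{\overline{G}}
\def\Hb{\overline{H}}
\def\gh{\widehat\gamma_n}

\title{The holes of the Lynden-Bell estimator:\\ a truncated sequence is a complete sequence in another order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For randomly right-truncated data, the Lynden-Bell estimator vanishes below any observation that is alone in its risk set. We ask where these holes occur over the whole history of a growing sample. They form a Poisson process whose law does not depend on the truncating distribution, and the highest of them has exactly the distribution that is being estimated. Both facts come from an explicit rearrangement, based on ranks only, which turns the observed values into an i.i.d.\ untruncated sequence. The Poisson property characterizes quasi-independent truncation. For heavy tails, we find how fast the untruncated sequence is revealed, and we give a necessary and sufficient condition for the almost sure convergence of the Lynden-Bell version of the Hill estimator, whichever tail is the heavier.
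\end{abstract}

\section{Introduction}

In the random right-truncation model, a pair $(X,Y)$ of independent variables, with distribution functions $F$ and $G$, is recorded only if $X\le Y$. Large values of $X$ are the most likely to be lost, which makes the upper tail of $F$ hard to estimate. Gardes and Stupfler \cite{GS} opened the study of this problem when $F$ and $G$ have positive extreme value indices $\gamma_1$ and $\gamma_2$. Worms and Worms \cite{WW} then defined a Hill-type estimator $\gh$ of $\gamma_1$ as an integral against the Lynden-Bell estimator $F_n$, and proved its asymptotic normality. Versions with a random threshold are treated in \cite{BMN,HNMB}. The results of \cite{WW,BMN,HNMB} assume $\gamma_1<\gamma_2$, and they concern convergence in probability or in law.

The proof in \cite{WW} has to deal with a defect of $F_n$. Write $(X_i^*,Y_i^*)$ for the recorded pairs, and $nC_n(x)$ for the number of intervals $[X_i^*,Y_i^*]$, $i\le n$, that contain $x$. We call $X_i^*$ a \emph{hole} at time $n$ if $nC_n(X_i^*)=1$. The estimator $F_n$ is zero to the left of the highest hole
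\begin{equation}\label{defT}
T_n=\max\{X_i^*\,:\ i\le n,\ nC_n(X_i^*)=1\}.
\end{equation}
The sample minimum is always a hole, and with probability tending to one it is the only one (Woodroofe \cite{Wo}, Strzalkowska-Kominiak and Stute \cite{SS}). This is the fact used in \cite{WW}. The strong consistency of $F_n$ (Chen, Chao and Lo \cite{CCL}, He and Yang \cite{HY}) shows moreover that $\sup_nT_n$ is finite. What is the law of this supremum, and of the set of all the holes that ever appear? The question does not seem to have been raised.

We show that $\sup_nT_n$ has distribution function $F$, for every continuous $G$ with unbounded support. The reason is that the values $X_n^*$ can be put in another order, each being used once, so that they become i.i.d.\ with law $F$ and so that $nC_n(X_n^*)$ becomes an ordinary sequential rank. In particular Ignatov's theorem on $k$-records (see Goldie and Rogers \cite{GR}) survives truncation unchanged. We also prove a converse. Two quantities of \cite{WW} then receive a new meaning. The condition $\gamma_1<\gamma_2$ marks the boundary beyond which the mean delay of the rearrangement is infinite. The ratio $\alpha=\gamma_2/(\gamma_1+\gamma_2)$ is the growth exponent of the number of rearranged terms available at time $n$. Finally, long delays can destroy the almost sure convergence of $\gh$, and we determine exactly when they do.

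Some related ideas should be mentioned. When the density ratio of two equivalent laws is \emph{known}, an i.i.d.\ sequence from one can be reordered into an i.i.d.\ sequence from the other with the help of an auxiliary Poisson process, as in Li and El Gamal \cite{LE}. Our rule uses neither the ratio nor auxiliary randomness. Its first step can be read as a coupling from the past in the sense of Propp and Wilson \cite{PW}. Ranks within risk sets are classical in tests of independence for truncated data \cite{BCY,Ts,EP}. There, the members of a risk set are ordered by their values, whereas we order them by their times of arrival.

Section 2 defines the rearrangement and states the theorems. Section 3 gives exact finite sample statements, and Section 4 concludes. The proofs are in Section 5. The appendix collects the published results that we use and a lemma on regular variation.

\section{Framework and statement of the results}

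\subsection{Notations and definition of the rearrangement}

Let $F$ and $G$ be continuous distribution functions on $(0,\infty)$. We write $\Fb=1-F$, $\Gb=1-G$, $\Hb=\Fb\,\Gb$, and we assume that $\Gb(x)>0$ for every $x$. The pairs $(X_n^*,Y_n^*)_{n\ge1}$ are i.i.d.\ with law
\[
p^{-1}\,\bI_{x\le y}\,dF(x)\,dG(y),\qquad p=\int\Gb\,dF .
\]
Their marginal laws are $dF^*=p^{-1}\Gb\,dF$ and $dG^*=p^{-1}F\,dG$, so that $\Gb{}^*\sim\Gb/p$ at infinity. Note that
\begin{equation}\label{cond}
\text{$Y_n^*$ has unbounded support, and}\quad \bP(X_n^*\le x\mid Y_n^*=y)=F(x\wedge y)/F(y).
\end{equation}
The Lynden-Bell estimator is
\[
F_n(x)=\prod_{i\le n:\,X_i^*>x}\Big(1-\frac1{nC_n(X_i^*)}\Big),\qquad\text{where}\qquad C_n(x)=\frac1n\sum_{i=1}^n\bI_{X_i^*\le x\le Y_i^*}.
\]
For a deterministic threshold $t_n$, the estimator of \cite{WW} is
\begin{equation}\label{defgam}
\gh=\frac1{\Fb_n(t_n)}\int_{(t_n,\infty)}\log(x/t_n)\,dF_n(x),
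\end{equation}
with the convention $0/0=0$.

We define the \emph{entry rank} of the $n$-th observation, and the set of values with a given entry rank, by
\[
K_n=nC_n(X_n^*),\qquad \Pi_k=\{X_n^*\,:\ n\ge1,\ K_n=k\}.
\]
Since $nC_n(x)$ is nondecreasing in $n$, the set $\Pi_1$ consists of all the holes that ever appear, and $\sup_nT_n=\sup\Pi_1$.

The rearrangement $\sigma$ is defined recursively. Given $\sigma(1),\dots,\sigma(j-1)$, consider the indices $n$ that have not been used yet and satisfy
\begin{equation}\label{rec}
K_n=1+\#\{l<j\,:\ X^*_{\sigma(l)}\le X_n^*\}.
\end{equation}
Then $\sigma(j)$ is the one among them for which $X_n^*$ is largest, and we set $Z_j=X^*_{\sigma(j)}$. In particular $Z_1=\sup_nT_n$. The rule involves only comparisons between observations.

\subsection{Assumptions and results}

The first two theorems need no assumption on the tails.

\begin{theo}\label{th1}
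Almost surely, all the maxima in the recursion are attained, $\sigma$ is a permutation of $\{1,2,\dots\}$, and
\begin{equation}\label{ranks}
K_{\sigma(j)}=\#\{l\le j\,:\ Z_l\le Z_j\}\qquad\text{for all }j\ge1 .
\end{equation}
The sequence $(Z_j)$ is i.i.d.\ with distribution function $F$, and it is independent of the sequence $(Y_n^*)$.
\end{theo}

\begin{cor}\label{cor1}
The sets $\Pi_1,\Pi_2,\dots$ are independent Poisson processes with mean measure $dF/F$, and they are independent of $(Y_n^*)$. For every $x$,
\begin{equation}\label{never}
\bP\big(\sup\nolimits_nT_n\le x\big)=\bP\big(F_n(x)>0\text{ for all }n\ge1\big)=F(x).
\end{equation}
\end{cor}

For the converse, and only there, we drop the model. Let the pairs be i.i.d.\ with $0<X_n^*<Y_n^*$ and with continuous marginal distribution functions $F^*$ and $G^*$. Assume that $F^*$ is strictly increasing on $(0,\infty)$ and that $C(x)=\bP(X_1^*\le x\le Y_1^*)>0$ for all $x>0$. Following \cite{Ts}, the law is called \emph{quasi-independent} if there are nonnegative functions $F$ and $\Gb$ such that
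\begin{equation}\label{qi}
\bP(X_1^*\le x,\ Y_1^*\ge y)=F(x)\,\Gb(y)\qquad\text{for all }0<x\le y .
\end{equation}
The law is then $\bI_{x\le y}\,dF(x)\,(-d\Gb(y))$. However, $F$ may be unbounded, in which case it cannot be normalized into the distribution of an underlying population.

\begin{theo}\label{th2}
In this setting, $\Pi_1$ is a Poisson process if and only if the law is quasi-independent. In that case, almost surely, $\sup_nT_n<\infty$ if $F$ is bounded and $\sup_nT_n=\infty$ if $F$ is unbounded.
\end{theo}

We return to the model of Section 2.1. Our heavy tail assumption is
\begin{equation}\label{RV}
\Fb\in RV_{-1/\gamma_1},\qquad \Gb\in RV_{-1/\gamma_2},\qquad \gamma_1,\gamma_2>0,
\end{equation}
with no order imposed on the two indices. The index $\sigma(j)$ is the time at which $Z_j$ is observed. Let $M_n$ be the largest $m\ge 0$ such that $Z_1,\dots,Z_m$ have all been observed by time $n$. Under (\ref{RV}), choose $u_n$ with $n\Hb(u_n)=p$ and put $m_n=1/\Fb(u_n)$. The sequence $(m_n)$ is regularly varying with index $\alpha=\gamma_2/(\gamma_1+\gamma_2)$.

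\begin{theo}\label{th3}
{\rm(a)} We have $\bP(\sigma(1)>n)=\int (G^*)^n\,dF$ and $\bE\,\sigma(1)=\int dF/\Gb{}^*$. Any random index $N$ for which $X_N^*$ has law $F$, even a randomized one built with knowledge of $F$ and $G$, satisfies
\[
\bE N\ge\frac p2\int\frac{dF}{\Gb}.
\]
Hence such an index with finite mean exists if and only if $\int dF/\Gb<\infty$, and $\sigma(1)$ is then one.

{\rm(b)} Under $(\ref{RV})$, for every $c>0$,
\[
\bP(M_n\ge c\,m_n)\ \longrightarrow\ \exp\big(-(1-\alpha)\,c^{1/(1-\alpha)}\big).
\]
\end{theo}

Under (\ref{RV}), the integral $\int dF/\Gb$ is finite if $\gamma_1<\gamma_2$ and infinite if $\gamma_1>\gamma_2$.

By (\ref{ranks}), a large value $Z_j$ enters the Lynden-Bell estimator with a mass close to $1/j$, however late it arrives. One late arrival can therefore outweigh all the other exceedances in (\ref{defgam}). The last theorem says when this keeps happening. We assume that
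\begin{equation}\label{thr}
t_n\ \text{ and }\ v_n=n\Hb(t_n)\ \text{ are nondecreasing and tend to infinity.}
\end{equation}
The function
\[
\psi_n(x)=\frac{\Gb(t_n)}{\Gb(x)}\,\log(x/t_n)\,\bI_{x>t_n}
\]
is continuous and increases strictly from $0$ to $\infty$ on $[t_n,\infty)$. Let $x_n$ be the solution of $\psi_n(x_n)=v_n$.

\begin{theo}\label{th4}
Assume $(\ref{RV})$ and $(\ref{thr})$. If $\sum_n\Hb(x_n)<\infty$, then $\gh\to\gamma_1$ almost surely. Otherwise $\limsup_n\gh=+\infty$ almost surely.
\end{theo}

Suppose that $x^{1/\gamma_1}\Fb(x)$ and $x^{1/\gamma_2}\Gb(x)$ have finite positive limits, as they do for the Burr and Fr\'echet laws simulated in \cite{WW}. Then $(x_n/t_n)^{1/\gamma_2}\asymp v_n/\log v_n$, where $\asymp$ means that the ratio stays bounded away from $0$ and $\infty$. The criterion becomes
\[
\sum_n\frac{(\log v_n)^{1+\gamma_2/\gamma_1}}{n\,v_n^{\gamma_2/\gamma_1}}<\infty .
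\]
For $v_n=(\log n)^a$, it holds exactly when $a>\gamma_1/\gamma_2$. Here $v_n$ is of the order of the number of exceedances. For complete data, the Hill estimator based on $k_n=o(n)$ order statistics converges almost surely as soon as $k_n/\log\log n\to\infty$ (Deheuvels, Haeusler and Mason \cite{DHM}). So even a very mild heavy-tailed truncation replaces $\log\log n$ by a power of $\log n$.

\section{Finite sample behaviour}

The recursion (\ref{rec}) can be run on the first $n$ observations alone. For instance, the pairs $(2,5)$, $(6,9)$, $(4,7)$, $(1,3)$ have entry ranks $1,1,2,1$, and the recursion returns $6,2,4,1$.

As long as $\sigma(1),\dots,\sigma(j)$ are at most $n$, restricting the search to indices $\le n$ does not change the first $j$ maxima. The first $M_n$ terms returned are therefore $Z_1,\dots,Z_{M_n}$, although $M_n$ itself is not known at time $n$. Let $Y^*_{(1)}\ge\dots\ge Y^*_{(n)}$ be the first $n$ truncating values in decreasing order. The proof of Theorem \ref{th3} gives
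\begin{equation}\label{low}
\bP(M_n\ge m)\ \ge\ \bE\prod_{j=1}^mF(Y^*_{(j)}),\qquad 1\le m\le n,
\end{equation}
with equality for $m=1$. Under (\ref{RV}) and for $m=o(m_n)$, the first $m$ terms returned coincide with a complete i.i.d.\ sample with probability tending to one.

The first term returned is $\max_{l\le n}T_l$. The Lynden-Bell estimator turns out to be its conditional law.

\begin{prop}\label{prop1}
Given $Y_1^*,\dots,Y_n^*$ and the unordered set $\{X_1^*,\dots,X_n^*\}$, the variable $\max_{l\le n}T_l$ has distribution function $F_n$.
\end{prop}

Relation (\ref{never}) also controls the exceptional event $\{T_n>t_n\}$ of \cite{WW} for all sample sizes at once. If $(t_n)$ is nondecreasing, the probability that it occurs for some $n\ge n_0$ is at most $\Fb(t_{n_0})$, whatever $G$ is.

\section{Conclusion}

Along an infinite sequence, independent right truncation by an unbounded variable acts as a delay. The observed values are those of a complete sequence, and the risk set sizes record their original order. The holes of the Lynden-Bell estimator are the lower records of that sequence. With heavy tails, the delay has a finite mean when $\gamma_1<\gamma_2$ and an infinite mean when $\gamma_1>\gamma_2$. The estimator $\gh$ is strongly consistent in both cases, provided that the series of Theorem \ref{th4} converges.

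We make no efficiency claim for estimators computed from the rearranged sample. We have also not treated the almost sure behaviour of $\gh$ with a random threshold.

\section{Proofs of the results}

\subsection{Proof of Theorem \ref{th1} and Corollary \ref{cor1}}

We start from a complete sequence and extract the truncated one from it. Of the law of the pairs, we use only (\ref{cond}) and the continuity of $F$.

Let $y>0$, and let $z=(z_j)$ be a sequence of distinct numbers, infinitely many of which are $\le y$. Call these terms \emph{low}, and let $j_1<j_2<\cdots$ be their positions. Put $e_y(z)=z_{j_1}$, and define a new sequence $S_yz$ by
\[
(S_yz)_{j_l}=z_{j_{l+1}}\quad(l\ge1),\qquad (S_yz)_j=z_j\quad\text{if }z_j>y .
\]
In words, the first low term is extracted, every other low term moves to the previous low position, and the remaining terms stay where they are. For a term $x=z_j$, let $r(x;z)=\#\{l\le j: z_l\le x\}$.

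\begin{lem}\label{lem1}
{\rm(a)} If $Z$ is an i.i.d.\ sequence with law $F$ and $F(y)>0$, then $e_y(Z)$ and $S_yZ$ are independent. The first has distribution function $F(\cdot\wedge y)/F(y)$, and the second is i.i.d.\ with law $F$.

{\rm(b)} We have $r(e_y(z);z)=1$. For every other term $x$ of $z$,
\[
r(x;S_yz)=r(x;z)-\bI_{e_y(z)\le x\le y}.
\]
\end{lem}

Take an i.i.d.\ sequence $Z=(Z_j)$ with law $F$, and an independent i.i.d.\ sequence $(Y_n^*)$ with law $G^*$. Almost surely the $Z_j$ are distinct and $F(Y_n^*)>0$ for all $n$. Set
\[
Z^{(0)}=Z,\qquad X_n^*=e_{Y_n^*}(Z^{(n-1)}),\qquad Z^{(n)}=S_{Y_n^*}Z^{(n-1)} .
\]
Condition on the whole sequence $(Y_n^*)$. By Lemma \ref{lem1}(a) and induction, $X_1^*,\dots,X_n^*$ and $Z^{(n)}$ are independent, $X_i^*$ has distribution function $F(\cdot\wedge Y_i^*)/F(Y_i^*)$, and $Z^{(n)}$ is i.i.d.\ with law $F$. By (\ref{cond}), the sequence of pairs $(X_n^*,Y_n^*)$ has the required law. The recursion is a measurable function of this sequence. It is therefore enough to show that, in the present construction, it returns $Z$ and satisfies the almost sure assertions of the theorem.

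Follow the value $Z_j$, which starts at position $j$. At a step with $Y_n^*<Z_j$ it does not move. At a step with $Y_n^*\ge Z_j$, it is either extracted or moved to a strictly smaller position. Hence
\begin{equation}\label{exit}
\text{$Z_j$ is extracted no later than the $j$-th step $n$ at which $Y_n^*\ge Z_j$.}
\end{equation}
Since $\limsup Y_n^*=\infty$ almost surely, every $Z_j$ is extracted, at some step $s(j)$. Each step extracts exactly one value, so $s$ is a permutation and $X^*_{s(j)}=Z_j$. Applying Lemma \ref{lem1}(b) at steps $1,\dots,s(j)$ gives
\begin{equation}\label{rj}
r_j:=r(Z_j;Z)=1+\#\{i<s(j)\,:\ X_i^*\le Z_j\le Y_i^*\}=K_{s(j)} .
\end{equation}

It remains to see that $\sigma=s$. Suppose that $\sigma(l)=s(l)$ for $l<j$. The unused indices are the $s(m)$ with $m\ge j$. By (\ref{rj}), $s(m)$ satisfies (\ref{rec}) if and only if $Z_l>Z_m$ for all $j\le l<m$. This holds for $m=j$, and for $m>j$ it forces $Z_m<Z_j$. So the maximum is attained at $s(j)$, and Theorem \ref{th1} is proved.

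By (\ref{rj}), $\Pi_k=\{Z_j:r_j=k\}$, and the first assertion of the corollary follows from Ignatov's theorem (Lemma \ref{known}(a)). Relation (\ref{never}) holds because $\sup_nT_n=Z_1$, and because $F_n(x)>0$ if and only if $T_n\le x$. \qed

\subsection{Proof of Theorem \ref{th2}}

Assume (\ref{qi}). Since $C>0$ and the marginals are continuous, $F$ and $\Gb$ are positive and continuous on $(0,\infty)$. Fix $b>0$. A pair with $X_i^*>b$ has no effect on the entry rank of a value $\le b$. The pairs with $X_i^*\le b$ form an i.i.d.\ sequence, which satisfies (\ref{cond}) for the distribution function $F(\cdot\wedge b)/F(b)$. By Section 5.1, $\Pi_1\cap(0,b]$ is a Poisson process with mean measure $dF/F$. As $b$ is arbitrary, so is $\Pi_1$. Its number of points in $(1,\infty)$ is almost surely finite or almost surely infinite according to whether $\log(F(\infty)/F(1))$ is finite or not. This gives the assertion on $\sup_nT_n$.

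For the converse we compute the first two moment measures of $\Pi_1$. Attach to the $n$-th pair the $n$-th arrival time of an independent Poisson process of rate one. This gives a Poisson process of timed intervals, in which $X_n^*\in\Pi_1$ means that no earlier interval contains $X_n^*$. By the Mecke formula (Lemma \ref{known}(b)), the mean measure of $\Pi_1$ is
\[
\Big(\int_0^\infty e^{-sC(x)}ds\Big)\,dF^*(x)=\frac{dF^*(x)}{C(x)} .
\]
For $x\le y$, put
\[
D(x,y)=\bP(X_1^*\le x,\ Y_1^*\ge y),\qquad \pi(x,y)=\bP(Y_1^*\ge y\mid X_1^*=x),
\]
and let $U=C(x)+C(y)-D(x,y)>0$. Insert an interval with left endpoint $x$ at time $s$, and one with left endpoint $y>x$ at time $s'$. With probability
\[
\exp\{-sC(x)-s'C(y)+(s\wedge s')D(x,y)\},
\]
no other interval covers $x$ before time $s$ or covers $y$ before time $s'$. This expression integrates to $1/(C(x)U)$ over $\{s'<s\}$ and to $1/(C(y)U)$ over $\{s<s'\}$. The second inserted interval never contains $x$. When $s<s'$, we must also require that the first one does not contain $y$, which has probability $1-\pi(x,y)$. On $\{x<y\}$, the second factorial moment measure of $\Pi_1$ is therefore
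\[
\frac1U\Big(\frac1{C(x)}+\frac{1-\pi(x,y)}{C(y)}\Big)dF^*(x)\,dF^*(y)
=\Big(1+\frac{D(x,y)-\pi(x,y)C(x)}U\Big)\frac{dF^*(x)}{C(x)}\,\frac{dF^*(y)}{C(y)} .
\]

If $\Pi_1$ is Poisson, this measure is the product of the mean measures. So $\pi(x,y)C(x)=D(x,y)$ for $F^*\otimes F^*$-almost all $x<y$. Now $D(x,y)=\int_0^x\pi(u,y)\,dF^*(u)$. Hence, for $F^*$-almost every $y$, the continuous function $D(\cdot,y)$ solves $dD=D\,dF^*/C$ on $(0,y]$. With $F(x)=\exp\int_1^xdF^*/C$, the ratio $D(\cdot,y)/F$ is then constant on $(0,y]$, that is,
\[
D(x,y)=F(x)\,\frac{C(y)}{F(y)},\qquad 0<x\le y .
\]
These values of $y$ are dense because $F^*$ is strictly increasing, and both sides are continuous. So (\ref{qi}) holds with $\Gb=C/F$. \qed

\subsection{Proof of Theorem \ref{th3}}

We use the construction of Section 5.1. By (\ref{exit}) and (\ref{rj}), for $j\le n$,
\begin{equation}\label{sand}
Z_j\le Y^*_{(j)}\quad\Longrightarrow\quad\sigma(j)\le n\quad\Longrightarrow\quad Z_j\le Y^*_{(r_j)} .
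\end{equation}
As $Z$ is independent of $(Y_n^*)$, the first implication proves (\ref{low}).

(a) Since $r_1=1$, we have $\sigma(1)>n$ if and only if $Z_1>Y^*_{(1)}$. This gives the law of $\sigma(1)$, and its mean follows by summing over $n\ge0$. Because $\Gb{}^*\sim\Gb/p$, this mean is finite if and only if $\int dF/\Gb<\infty$.

Now let $X_N^*$ have law $F$, and let $A=\{x:n\Gb(x)<p\}$. Then
\[
\int_AdF=\bP(X_N^*\in A)\le\bP(N>n)+n\int_AdF^* ,
\]
so $\bP(N>n)\ge\int(1-n\Gb/p)_+\,dF$. This union bound is the one used for selection rules by Block and Polyanskiy \cite{BP}. We conclude by summing over $n\ge0$, using $\sum_{n\ge0}(1-na)_+\ge1/(2a)$ for $a>0$.

(b) Note that $m_n=n\Gb(u_n)/p$, $m_n\to\infty$ and $m_n/n\to0$. Fix $s>0$ and let $k=\lceil sm_n\rceil$. The variable $\Gb{}^*(Y^*_{(k)})$ is the $k$-th smallest of $n$ independent uniform variables, so $n\Gb{}^*(Y^*_{(k)})/k\to1$ in probability. Hence $\Gb(Y^*_{(k)})/\Gb(u_n)\to s$, and by (\ref{RV})
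\begin{equation}\label{os}
m_n\Fb\big(Y^*_{(\lceil sm_n\rceil)}\big)\ \longrightarrow\ s^{\gamma_2/\gamma_1}\quad\text{in probability.}
\end{equation}
Let $m=\lceil cm_n\rceil$ and fix an integer $\ell\ge0$. Since $\Fb(Y^*_{(j)})$ is nondecreasing in $j$, comparison with Riemann sums gives
\[
\sum_{j\le m-\ell}\Fb(Y^*_{(j)})\ \longrightarrow\ I:=\int_0^cs^{\gamma_2/\gamma_1}ds=(1-\alpha)\,c^{1/(1-\alpha)}
\]
in probability, while the largest term tends to zero. By bounded convergence,
\begin{equation}\label{prod}
\bE\prod_{j\le m-\ell}F(Y^*_{(j)})\ \longrightarrow\ e^{-I}.
\end{equation}
With $\ell=0$ and (\ref{low}), this shows that $\liminf\bP(M_n\ge m)\ge e^{-I}$.

Let $B=\#\{j\le m:Z_j>Y^*_{(m)}\}$. Given $(Y_n^*)$, it is binomial with mean $m\Fb(Y^*_{(m)})$, so it is bounded in probability by (\ref{os}). If $j\le m$ and $Z_j>Y^*_{(j)}$, then $j-r_j=\#\{l<j:Z_l>Z_j\}\le B$. By (\ref{sand}), on the event $\{M_n\ge m,\ B\le\ell\}$ we thus have $Z_j\le Y^*_{(j-\ell)}$ for all $\ell<j\le m$. Therefore
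\[
\bP(M_n\ge m)\le\bE\prod_{j\le m-\ell}F(Y^*_{(j)})+\bP(B>\ell).
\]
Let $n\to\infty$, use (\ref{prod}), and then let $\ell\to\infty$. \qed

\subsection{Proof of Theorem \ref{th4}}

Theorem \ref{th1} explains the criterion, but the proof is direct. For $k\in\{0,1\}$, put
\[
L_k(n,t)=\sum_{i=1}^n\frac p{\Gb(X_i^*)}\,\log^k(X_i^*/t)\,\bI_{X_i^*>t}.
\]
This sum is nondecreasing in $n$ and nonincreasing in $t$. Its expectation is $n\int_t^\infty\log^k(x/t)\,dF(x)$. We need two lemmas, both valid under (\ref{RV}) and (\ref{thr}).

\begin{lem}\label{lem2}
Almost surely, $\gh=(1+o(1))\,L_1(n,t_n)/L_0(n,t_n)$.
\end{lem}

\begin{lem}\label{lem3}
For $k\in\{0,1\}$ and $\varepsilon>0$, uniformly in $n/2\le n'\le2n$,
\[
\bP\Big(\Big|\frac{L_k(n',t_n)}{n'\Fb(t_n)}-\gamma_1^k\Big|>\varepsilon\Big)=O\big(n\Hb(x_n)\big).
\]
\end{lem}

Suppose first that $\sum\Hb(x_n)<\infty$. Fix $\theta\in(1,2)$ and let $n_j=\lceil\theta^j\rceil$. By Lemma \ref{tech}(b), $\sum_jn_j\Hb(x_{n_j})<\infty$. Lemma \ref{lem3} and the Borel--Cantelli lemma then give, almost surely,
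\[
L_k(n_j,t_{n_{j+1}})\sim\gamma_1^k\,n_j\Fb(t_{n_{j+1}}),\qquad L_k(n_{j+1},t_{n_j})\sim\gamma_1^k\,n_{j+1}\Fb(t_{n_j}).
\]
For $n_j\le n\le n_{j+1}$, the sum $L_k(n,t_n)$ lies between these two quantities. By (\ref{thr}),
\[
\frac{\Fb(t_{n_j})}{\Fb(t_{n_{j+1}})}\le\frac{\Hb(t_{n_j})}{\Hb(t_{n_{j+1}})}\le\frac{n_{j+1}}{n_j}\longrightarrow\theta .
\]
By Lemma \ref{lem2}, all the limit points of $\gh$ thus belong to $[\theta^{-2}\gamma_1,\theta^2\gamma_1]$. We let $\theta\downarrow1$ along a sequence.

Suppose now that $\sum\Hb(x_n)=\infty$. Fix $\lambda>1$ and consider the events
\[
A_n=\{\psi_n(X_n^*)>\lambda^2v_n/p\},\qquad B_n=\{L_0(n-1,t_n)\le\lambda\,n\Fb(t_n)\}.
\]
The $A_n$ are independent, and $\sum\bP(A_n)=\infty$ by Lemma \ref{tech}(a). So infinitely many of them occur, almost surely. By Markov's inequality, $\bP(B_n)\ge1-1/\lambda$. Moreover $B_n$ is independent of $(A_l)_{l\ge n}$. Splitting according to the last $n\in[a,b]$ for which $A_n$ occurs, we get
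\[
\bP\Big(\bigcup_{n=a}^bA_n\cap B_n\Big)\ge\Big(1-\frac1\lambda\Big)\,\bP\Big(\bigcup_{n=a}^bA_n\Big).
\]
Letting $b\to\infty$ and then $a\to\infty$ shows that $A_n\cap B_n$ occurs infinitely often with probability at least $1-1/\lambda$.

On $A_n$ we have $X_n^*>x_n$, and the $n$-th term of $L_1(n,t_n)$ equals $p\,\psi_n(X_n^*)/\Gb(t_n)>\lambda^2n\Fb(t_n)$. Separating the $n$-th term of $L_0(n,t_n)$ from the others, we obtain on $A_n\cap B_n$
\[
\frac{L_0(n,t_n)}{L_1(n,t_n)}\le\frac1\lambda+\frac1{\log(x_n/t_n)} .
\]
Since $x_n/t_n\to\infty$ by Lemma \ref{tech}, Lemma \ref{lem2} yields $\bP(\limsup\gh\ge\lambda)\ge1-1/\lambda$. We let $\lambda\to\infty$. \qed

\subsection{Proof of Proposition \ref{prop1}}

The argument is the one behind the rank tests of \cite{BCY,EP}. Under the conditioning, by (\ref{cond}), all the assignments of the $n$ values to the $n$ indices that respect $X_i^*\le Y_i^*$ are equally likely. Assign the values in decreasing order. When the value $x$ is reached, the available indices are those of its risk set $\{i\le n:X_i^*\le x\le Y_i^*\}$. Their number is
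\[
\#\{i\le n:Y_i^*\ge x\}-\#\{i\le n:X_i^*>x\}=nC_n(x),
\]
whatever the earlier choices were. The entry rank of $x$ is the rank of the chosen index among the available ones. So the entry ranks of the different values $x$ are conditionally independent, and uniform on $\{1,\dots,nC_n(x)\}$. Finally, $\max_{l\le n}T_l\le u$ means that no value $x>u$ has entry rank one. This has conditional probability $F_n(u)$. \qed

\subsection{Proof of Lemma \ref{lem1}}

(a) An i.i.d.\ sequence with law $F$ can be built from three independent i.i.d.\ sequences. The first consists of Bernoulli variables with parameter $F(y)$, which mark the low positions. The second has the law of $X$ given $X\le y$ and fills the low positions in order. The third, needed only if $F(y)<1$, has the law of $X$ given $X>y$ and fills the other positions. Then $e_y(Z)$ is the first term of the second sequence, and $S_yZ$ is obtained by the same construction after this term has been deleted. The claim follows.

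(b) All the terms that precede $e_y(z)$ exceed $y$, so $r(e_y(z);z)=1$. If $x>y$, then $S_y$ changes neither the position of $x$ nor the set of positions occupied by terms $\le x$. So the rank of $x$ is unchanged. If $x\le y$, its rank depends only on the subsequence of low terms, from which $S_y$ deletes the first term $e_y(z)$. The rank drops by one if $e_y(z)\le x$, and is unchanged otherwise. \qed

\subsection{Proof of Lemma \ref{lem2}}

Choose $b_n$ with $\Hb(b_n)=n^{-1-\alpha}$. Since $\Fb{}^*\le\Hb/p$, the series $\sum\bP(X_n^*>b_n)$ converges. As $b_n\uparrow\infty$, almost surely $\max_{i\le n}X_i^*\le b_n$ for all large $n$. By (\ref{RV}), $\log\Gb(x)/\log\Hb(x)\to1-\alpha$, so that $n\Gb(b_n)=n^{\alpha^2+o(1)}$.

For $t_n\le x\le b_n$,
\[
\#\{i\le n:X_i^*\le t_n,\ Y_i^*\ge x\}\ \le\ nC_n(x)\ \le\ \#\{i\le n:Y_i^*\ge x\}.
\]
Both bounds are binomial and nonincreasing in $x$. Their means lie between $F(t_n)\,n\Gb(x)/p$ and $n\Gb(x)/p$. Given $\varepsilon\in(0,1)$, cut $[t_n,b_n]$ into $O(\log n)$ intervals, on each of which $\Gb$ varies by a factor at most $1+\varepsilon$. By Chernoff's inequality, at each endpoint the probability that one of the two counts has a relative deviation larger than $\varepsilon$ is $O(\exp(-n^{\alpha^2/2}))$. The Borel--Cantelli lemma and monotonicity then give
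\begin{equation}\label{ratio}
\sup_{t_n\le x\le b_n}\big|\,p\,C_n(x)/\Gb(x)-1\big|\longrightarrow0\quad\text{almost surely.}
\end{equation}

The jump of $F_n$ at $X_i^*$ is $F_n(X_i^*)/(nC_n(X_i^*))$. For any fixed $t$, (\ref{ratio}) and the strong law of large numbers therefore give
\[
\Fb_n(t_n)\le(1+o(1))\,L_0(n,t)/n\longrightarrow\Fb(t)\quad\text{almost surely.}
\]
Hence $F_n(t_n)\to1$ almost surely. The jumps of $F_n$ above $t_n$ are thus uniformly equivalent to $p/(n\Gb(X_i^*))$. Inserting this in the numerator and the denominator of (\ref{defgam}) proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem3}}

Put
\[
\xi_i=\frac{\Gb(t_n)}{v_n\Gb(X_i^*)}\,\log^k(X_i^*/t_n)\,\bI_{X_i^*>t_n},
\qquad\text{so that}\qquad
\frac{L_k(n',t_n)}{n'\Fb(t_n)}=\frac{pn}{n'}\sum_{i\le n'}\xi_i .
\]
The expectation of the last quantity tends to $\gamma_1^k$ by Lemma \ref{known}(d). It is therefore enough to bound $\bP(|\sum_{i\le n'}(\xi_i-\bE\xi_i)|>2\varepsilon)$ for each $\varepsilon>0$.

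Choose $q\in(1,2]$ with $(q-1)/\gamma_2<1/\gamma_1$. Cutting $(t_n,\infty)$ into the intervals $(2^lt_n,2^{l+1}t_n]$ and applying Potter's bounds gives
\[
\int_{t_n}^\infty\log^{kq}(x/t_n)\Big(\frac{\Gb(t_n)}{\Gb(x)}\Big)^{q-1}dF(x)=O(\Fb(t_n)).
\]
Since $dF^*=p^{-1}\Gb\,dF$, it follows that $\mu_n:=2n\,\bE\xi_1^q=O(v_n^{1-q})$.

Fix $\delta>0$ and let $\xi_i'=\xi_i\bI_{\xi_i\le\delta}$. For large $n$, the inequality $\xi_i>\delta$ implies $\psi_n(X_i^*)>\delta v_n$. This is immediate for $k=1$. For $k=0$ it holds because $\xi_i>\delta$ forces $X_i^*>e\,t_n$. By Lemma \ref{tech}(a), the probability that $\xi_i\ne\xi_i'$ for some $i\le n'$ is then $O(n\Hb(x_n))$.

Next, $n'\bE(\xi_1-\xi_1')\le\delta^{1-q}\mu_n\to0$, and the variance of $\sum_{i\le n'}\xi_i'$ is at most $\delta^{2-q}\mu_n$. Bennett's inequality (Lemma \ref{known}(c)) gives
\[
\bP\Big(\Big|\sum_{i\le n'}(\xi_i'-\bE\xi_i')\Big|>\varepsilon\Big)=O\big(v_n^{-(q-1)\varepsilon/\delta}\big).
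\]
By Lemma \ref{tech}(c), this is $O(n\Hb(x_n))$ if $\delta$ is chosen small enough. \qed

\section{Appendix}

Lemma \ref{known} lists the published results used above. Lemma \ref{tech} describes the sequence $(x_n)$ of Theorem \ref{th4}.

\begin{lem}\label{known}
{\rm(a) (Ignatov's theorem \cite{GR}, written for lower records.)} Let $(Z_j)$ be i.i.d.\ with continuous distribution function $F$, and let $r_j=\#\{l\le j:Z_l\le Z_j\}$. The sets $\{Z_j:r_j=k\}$, $k\ge1$, are independent Poisson processes with mean measure $dF/F$.

{\rm(b) (Mecke formula \cite[Theorem 4.4]{LP}.)} Let $\eta$ be a Poisson process with diffuse $\sigma$-finite mean measure $\nu$. For measurable $f\ge0$, with the sum taken over $d$-tuples of distinct points of $\eta$,
\[
\bE\sum f(w_1,\dots,w_d,\eta)=\int\bE f\big(w_1,\dots,w_d,\eta\cup\{w_1,\dots,w_d\}\big)\,d\nu^{\otimes d}.
\]

{\rm(c) (A consequence of Bennett's inequality \cite{Be}.)} If $S$ is a sum of independent centred variables bounded by $\delta$ in absolute value, and $\mathrm{Var}\,S\le V$, then $\bP(|S|>\varepsilon)\le2\,(eV/(\delta\varepsilon))^{\varepsilon/\delta}$.

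{\rm(d) (Potter's bounds and Karamata's theorem \cite[Section 1.5]{BGT}.)} Let $J\in RV_{-a}$ and $\varepsilon>0$. For all large $x$ and all $y\ge x$,
\[
\tfrac12(y/x)^{a-\varepsilon}\le J(x)/J(y)\le2(y/x)^{a+\varepsilon}.
\]
If $\Fb\in RV_{-1/\gamma_1}$, then $\int_t^\infty\log(x/t)\,dF(x)\sim\gamma_1\Fb(t)$ as $t\to\infty$.
\end{lem}

\begin{lem}\label{tech}
Under $(\ref{RV})$ and $(\ref{thr})$, we have $x_n/t_n\to\infty$, and:

{\rm(a)} $\bP(\psi_n(X_1^*)>\lambda v_n)\asymp\Hb(x_n)$ for each fixed $\lambda>0$;

{\rm(b)} $\Hb(x_{n'})\asymp\Hb(x_n)$ uniformly in $n\le n'\le2n$;

{\rm(c)} there is $\kappa>0$ such that $n\Hb(x_n)\ge v_n^{-\kappa}$ for all large $n$.
\end{lem}

\begin{proof}
For fixed $A>1$, $\psi_n(At_n)\to A^{1/\gamma_2}\log A$, whereas $v_n\to\infty$. So $x_n/t_n\to\infty$.

Let $n\le n'\le2n$. By (\ref{thr}), the ratios $v_{n'}/v_n$ and $\Hb(t_n)/\Hb(t_{n'})$ lie in $[1,2]$. Hence so does $\Gb(t_n)/\Gb(t_{n'})$, and $t_{n'}/t_n$ is bounded. For fixed $A>0$, uniformly in $n'$,
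\[
\frac{\psi_{n'}(Ax_n)}{v_{n'}}=(1+o(1))\,A^{1/\gamma_2}\,\frac{\Gb(t_{n'})}{\Gb(t_n)}\,\frac{v_n}{v_{n'}},
\]
and the product of the last two ratios lies in $[1/4,1]$. For large $n$, the solution of $\psi_{n'}(x)=\lambda v_{n'}$ therefore lies between two constant multiples of $x_n$. Taking $\lambda=1$ gives (b). Taking $n'=n$ gives (a), because
\[
\Gb(2x)\big(\Fb(x)-\Fb(2x)\big)\le p\,\Fb{}^*(x)\le\Hb(x),
\]
which shows that $\Fb{}^*\asymp\Hb$ at infinity.

For large $n$ we have $\log(x_n/t_n)\ge1$, so $\Gb(t_n)/\Gb(x_n)\le v_n$. Potter's bounds then give $x_n/t_n\le v_n^{2\gamma_2}$ and $\Hb(x_n)/\Hb(t_n)\ge(x_n/t_n)^{-2(1/\gamma_1+1/\gamma_2)}$ for large $n$. Since $n\Hb(t_n)=v_n$, assertion (c) follows.
\end{proof}

\end{document}
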